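# Convergence Rate of the Symmetric Rank One Method with Positive Definite Matrices and No Denominator Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the SR1 method with a backtracking line search in $n\ge2$ variables. We consider runs that converge to a minimizer at which the Hessian is positive definite and near which it is Lipschitz continuous. Khalfan, Byrd, and Schnabel proved $(n+1)$-step q-superlinear and $2n$-step q-quadratic convergence under three further assumptions: the Hessian approximations are eventually positive definite, they are bounded, and the update denominators satisfy a uniform angle condition. We remove the last two assumptions and also improve the rate. If eventually every update is defined and performed and the matrices are positive definite, then convergence is 2-step q-superlinear, of $(n+1)$-step q-order $3/2$, and $(n+2)$-step q-quadratic. The r-order is at least $1+(1+o(1))(\ln n)/n$. For every $n\ge2$ we construct a run showing that none of the three q-rates can be improved under our assumptions.

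## 1. Introduction

The subject of this paper is the speed of a secant method for the problem

$$\min_{x\in R^n}f(x),\qquad n\ge2. \tag{1.1}$$

Such a method keeps a symmetric matrix $B_k$ in place of the Hessian, uses it to compute a step $s_k=x_{k+1}-x_k$, and then corrects it by means of $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$. The symmetric rank one (SR1) correction is

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)(y_k-B_ks_k)^T}{s_k^T(y_k-B_ks_k)}. \tag{1.2}$$

Dennis and Schnabel [1983] give a general account of these methods.

The main obstacle to analyzing (1.2) is that its denominator may be arbitrarily small when its numerator is not. One update can then ruin an accurate matrix, so the bounded deterioration argument of Broyden, Dennis, and Moré [1973] does not apply. On a strictly convex quadratic the method still terminates if its updates are defined (Fiacco and McCormick [1968]). For other functions, the standard analyses assume that

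$$|s_k^T(y_k-B_ks_k)|\ge r\|s_k\|\,\|y_k-B_ks_k\| \tag{1.3}$$

for a fixed $r>0$.

Conn, Gould, and Toint [1991] used (1.3), with uniform linear independence of the steps, to prove that $B_k$ converges to the Hessian at the limit of the iterates. The work closest to ours is that of Khalfan, Byrd, and Schnabel [1990]. They replaced linear independence by boundedness and eventual positive definiteness of $\{B_k\}$, and obtained $(n+1)$-step q-superlinear and $2n$-step q-quadratic convergence of a line search method. Byrd, Khalfan, and Schnabel [1996] proved the $(n+1)$-step rate for a trust region method without positive definiteness, still assuming (1.3) and boundedness. Huang, Absil, and Gallivan [2015] extended that rate to Riemannian manifolds.

Condition (1.3) can be avoided by changing the method. With exact line searches, and barring degenerate updates, the SR1 produces the same points as the BFGS method (Dixon [1972]). Ye, Lin, Zhang, and Chang [2021] instead enlarge $B_k$ before each update so that it dominates an averaged Hessian, and obtain local error bounds of the form $(c/k)^{k/2}$. We know of no published multistep q-rate, on nonquadratic functions, for the unmodified update with a backtracking line search that dispenses with (1.3).

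Our aim is to determine how fast a convergent run must be when positive definiteness is the only assumption on the matrices. Section 2 states the algorithm and the theorem of Khalfan, Byrd, and Schnabel. In Section 3 we delete both (1.3) and boundedness from that theorem and strengthen its conclusion: the number of steps needed for a superlinear reduction falls from $n+1$ to 2, and the number needed for a quadratic reduction becomes $n+2$ in place of $2n$. Section 4 shows that these numbers are the best possible under our assumptions. Section 5 describes what remains open.

## 2. The Algorithm and Its Known Rate of Convergence

We analyze the following method. Norms are Euclidean throughout.

**Algorithm 2.1 SR1 method (Line Search)**

**Step 0** Choose $x_0$ and a symmetric matrix $B_0$, and set $k=0$.

**Step 1** Stop if $\nabla f(x_k)=0$.

**Step 2** Let $d_k=-(B_k+\mu_kI)^{-1}\nabla f(x_k)$. Here $\mu_k=0$ if $B_k$ is positive definite, and otherwise $\mu_k$ makes $B_k+\mu_kI$ positive definite.

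**Step 3** Starting from $\lambda=1$, test whether
$$f(x_k+\lambda d_k)\le f(x_k)+10^{-4}\lambda\nabla f(x_k)^Td_k .$$
While the test fails, replace $\lambda$ by a number in $[0.1\lambda,0.6\lambda]$. Call the accepted value $\lambda_k$.

**Step 4** Set $x_{k+1}=x_k+\lambda_kd_k$. Obtain $B_{k+1}$ from (1.2), with $B_{k+1}=B_k$ if $y_k=B_ks_k$. Increase $k$ by one and return to Step 1.

The interpolation rules of Khalfan, Byrd, and Schnabel are a special case of Step 3. We consider only infinite runs. Thus $\nabla f(x_k)\ne0$, and the denominator in (1.2) is nonzero whenever $y_k\ne B_ks_k$. Since our results are asymptotic, skipping finitely many updates does not affect them.

With $e_k=\|x_k-x_*\|$, the result to be improved is the following.

**Theorem 2.1 (Khalfan, Byrd, and Schnabel [1990])** *Let the iterates converge to a local minimizer $x_*$, with $\nabla^2f(x_*)$ positive definite and $\nabla^2f$ Lipschitz continuous near $x_*$. Suppose that (1.3) holds for all $k$, that $\{B_k\}$ is bounded, and that $B_k$ is positive definite for all large $k$. Then $e_{k+p}=O(e_k^{p/n})$ for each $p\ge n+1$.*

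Example 4.1 of the same paper starts from an indefinite matrix, keeps it forever, and converges only linearly. So positive definiteness cannot simply be omitted. We will not use Theorem 2.1 in our proofs.

## 3. Convergence Rate of the SR1 Without Denominator or Boundedness Conditions

The analysis rests on the following observation. After a unit step, $y_k-B_ks_k=\nabla f(x_{k+1})$. A small denominator therefore adds to $B_k$ a large multiple of $\nabla f(x_{k+1})\nabla f(x_{k+1})^T$, which changes the length of $d_{k+1}$ but not the line it spans. We measure progress by determinants that are insensitive to such a term. These first give r-superlinear convergence. That in turn lets us bound the matrices apart from this one term, and the q-rates follow.

Determinants are a familiar tool for secant methods; see Byrd and Nocedal [1989] and, for the SR1, Ye et al. [2021]. We measure each step in the metric of its own averaged Hessian, as do Rodomanov and Nesterov [2022].

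The following assumptions are in force for the whole section.

**Assumptions**

**3.1** The function $f$ is twice continuously differentiable and has a local minimizer $x_*$. The Hessian is positive definite at $x_*$ and Lipschitz continuous near $x_*$.

**3.2** Algorithm 2.1 generates an infinite sequence $\{x_k\}$ converging to $x_*$.

**3.3** The matrix $B_k$ is positive definite for all large $k$.

We discard finitely many iterations, so that every $B_k$ is positive definite and every $x_k$ is as close to $x_*$ as needed. The iteration is then invariant under linear changes of variables, and we may take $\nabla^2f(x_*)=I$.

The letter $C$ denotes constants, at least 1, that may depend on $f$, $n$, and the run. They do not depend on $k$, $p$, or the parameters $\tau,\delta,K$ below. We write $a\asymp b$ when $a/C\le b\le Ca$, and use $\preceq$ for the semidefinite order. Put

$$\varepsilon_k=[f(x_k)-f(x_*)]^{1/2},\qquad G_k=\int_0^1\nabla^2f(x_k+\xi s_k)\,d\xi .$$

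The sequence $\varepsilon_k\le1$ is decreasing, and

$$\varepsilon_k\asymp e_k\asymp\|\nabla f(x_k)\|,\qquad y_k=G_ks_k,\qquad \|G_k-I\|\le C\varepsilon_k .$$

We describe iteration $k$ by $\lambda=\lambda_k$ and the two scaled pairs

$$\begin{aligned}H&=G_k^{1/2}B_k^{-1}G_k^{1/2},& g&=G_k^{-1/2}\nabla f(x_k),\\ H_+&=G_k^{1/2}B_{k+1}^{-1}G_k^{1/2},& g_+&=G_k^{-1/2}\nabla f(x_{k+1}).\end{aligned}$$

In these variables the step equals the change in the gradient:
$$G_k^{1/2}s_k=-\lambda Hg=g_+-g.$$
Let $u=Hg/\|Hg\|$. Relative to the splitting $R^n=\operatorname{span}\{u\}\oplus u^\perp$, write

$$H=\begin{bmatrix}1+\alpha&b^T\\ b&T\end{bmatrix},\qquad \beta=\|b\|,\qquad q=b^TT^{-1}b,\qquad \sigma=1+\alpha-q>0 .$$

We regard $b$ as a vector of $R^n$ orthogonal to $u$. With $\gamma=u^Tg>0$, we have

$$g=\gamma(u-T^{-1}b),\qquad Hg=\gamma\sigma u,\qquad \det H=\sigma\det T. \tag{3.1}$$

We also need the positive semidefinite matrix

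$$H^\circ=H-\frac{Hgg^TH}{g^THg}=\begin{bmatrix}q&b^T\\ b&T\end{bmatrix}.$$

A quantity formed from $(H,g)$ receives the subscript $k$ when the iteration must be named. The same quantity formed from $(H_+,g_+)$ receives the subscript $+$.

The first lemma describes one iteration.

**Lemma 3.1** *Let $t=\lambda\sigma$ and $v=(H-I)u=\alpha u+b$.*

*(a) We have $0<t\le3$ and $|t-1|\le|\sigma-1|$. If $\lambda<1$, then $\sigma>1.9$.*

*(b) Either $\alpha<0$ or $\alpha>q$, and*
$$H_+=H-\frac{vv^T}{\alpha}=\begin{bmatrix}1&0\\0&T-bb^T/\alpha\end{bmatrix}. \tag{3.2}$$

*(c) The number $\omega=(t-1)/(\alpha-q)$ lies in $[-1,1]$, and*
$$g_+=\gamma\big((1-t)u-T^{-1}b\big),\qquad \frac{H_+g_+}{\det H_+}=-\frac{\gamma}{\det T}(\omega\alpha u+b). \tag{3.3}$$

*(d) If $\lambda=1$, which is the case whenever $\alpha<0$, then $T_+$ is the compression of $H$ to $u_+^\perp$, and $H_+^\circ\preceq H$.*

**Proof.** (a) By (3.1), $\sigma=d_k^TG_kd_k/(-\nabla f(x_k)^Td_k)$. Hence any trial value $\lambda'$ with $\lambda'\sigma\le1.9$ satisfies $\|\lambda'd_k\|\le C\varepsilon_k$. The accepted value satisfies the same bound, since $\|s_k\|\le e_k+e_{k+1}$. In either case Taylor's theorem gives

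$$f(x_k+\lambda'd_k)-f(x_k)=\lambda'\nabla f(x_k)^Td_k\left[1-\tfrac12\lambda'\sigma(1+O(\varepsilon_k))\right].$$

So $t\le3$, and every rejected value has $\lambda'\sigma>1.9$. If $\lambda<1$, it follows that $\sigma>1.9$ and $0.19<t<\sigma$, whence $|t-1|\le\sigma-1$. If $\lambda=1$, then $t=\sigma$.

(b) If $y_k=B_ks_k$, then $\sigma=1$, so $\lambda=1$ and $\nabla f(x_{k+1})=0$, which is excluded. Thus $v\ne0$, and $H_+-H$ is symmetric of rank one. The secant equation reads $(H_+-H)u=-v$. This forces $\alpha=u^Tv\ne0$ and gives (3.2). When $\alpha>0$, positive definiteness of $T-bb^T/\alpha$ means that $\alpha>q$.

(c) The bound on $\omega$ follows from (a), and the formula for $g_+$ from (3.1). By (3.2),
$$H_+g_+=-\gamma(1-q/\alpha)(\omega\alpha u+b),\qquad \det H_+=(1-q/\alpha)\det T .$$

(d) If $\alpha<0$, then $\sigma<1$ and so $\lambda=1$. If $\lambda=1$, then $\omega=1$ and $u_+$ is parallel to $v$. Thus $H$ and $H_+$ differ by a multiple of $u_+u_+^T$, which proves the claim about $T_+$. It also shows that $H=H_+^\circ+\kappa u_+u_+^T$ for some $\kappa$. Since $H_+^\circ g_+=0$ and $g_+^THg_+>0$, we have $\kappa>0$. □

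We now introduce the measures of progress. For a positive definite $M$ and a subspace $S$, let $\det(M|S)$ be the determinant of the compression of $M$ to $S$, taken as 1 if $S=\{0\}$. By Cramer's rule,

$$\det(M|w^\perp)=\det M\;\frac{w^TM^{-1}w}{w^Tw}. \tag{3.4}$$

Writing $\operatorname{adj}M=(\det M)M^{-1}$, define

$$Z=\|\operatorname{adj}(I+H^{-1})g\|,\qquad \Omega=\det(I+H^\circ),\qquad V=Z\Omega .$$

Since $\operatorname{adj}(I+H^{-1})\succeq I$ and $\Omega\ge1$, we have $V\ge\|g\|$. For $0<\tau\le1$, define also

$$Q=(H-I)^2+\tau^2I,\qquad D=\det Q,\qquad Y=\det(Q|u^\perp),\qquad J=\frac{D}{u^TQu}.$$

The pair that begins iteration $k+1$ is $(LH_+L^T,L^{-T}g_+)$, where $L=G_{k+1}^{1/2}G_k^{-1/2}$. The next lemma shows that this change of scaling is harmless, however large or ill conditioned $H_+$ may be.

**Lemma 3.2** *Let $\varepsilon_k\le\tau\le1$. Passing from $(H_+,g_+)$ to $(LH_+L^T,L^{-T}g_+)$ multiplies each of $\det(I+H)$, $\Omega$, $\|H^\circ\|$, $\|T^{-1}\|$, and $Z$ by $\exp(O(\varepsilon_k))$. It multiplies $D$ and $Y$ by $\exp(O(\varepsilon_k/\tau))$. Moreover, uniformly in $\xi\ne0$,*
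$$(L^{-T}\xi)^TQ_{k+1}(L^{-T}\xi)=\exp(O(\varepsilon_k/\tau))\,\xi^TQ_+\xi. \tag{3.5}$$

**Proof.** Both $L$ and $L^{-1}$ are $I+O(\varepsilon_k)$, so by symmetry it is enough to prove upper bounds. In each case we compare two quadratic forms through the map $L$ or $L^{-T}$. The minimax principle then compares their eigenvalues, and hence their determinants.

The map $L^{-T}$ takes $u_+^\perp$ onto $u_{k+1}^\perp$. It carries the forms $H_+$ and $H_+^\circ$ exactly to $H_{k+1}$ and $H_{k+1}^\circ$. This settles the first four quantities.

Next,
$$(H_{k+1}-I)L^{-T}\xi=L(H_+-I)\xi+(L-L^{-T})\xi,\qquad \tau^2\|\xi\|^2\le\xi^TQ_+\xi .$$
These relations give (3.5), and so the claims for $D$ and $Y$.

Finally, (3.4) gives $Z^2=\|g\|^2\det((I+H^{-1})^2|g^\perp)$. The map $L$ takes $g_+^\perp$ onto $(L^{-T}g_+)^\perp$, and
$$(I+H_{k+1}^{-1})Lx=Lx+L^{-T}H_+^{-1}x .$$
Both $\|x\|$ and $\|H_+^{-1}x\|$ are at most $\|(I+H_+^{-1})x\|$. So the displayed vector has norm at most $(1+C\varepsilon_k)\|(I+H_+^{-1})x\|$, which proves the claim for $Z$. □

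We can now prove the main estimate, with $V_k$ in place of the error.

**Lemma 3.3** *For all $k$ and all $p\ge n+1$,*
$$V_{k+p}\le C^pV_k\,(\varepsilon_k\varepsilon_{k+1}\cdots\varepsilon_{k+p-n-1})^{1/2}. \tag{3.6}$$
*In particular, $\varepsilon_k^{1/k}\to0$.*

**Proof.** For one iteration, put

$$c=(I+T)^{-1}b,\quad a=\alpha-b^Tc,\quad \eta=q-b^Tc,\quad P=\det(I+T),\quad \theta=\min\{1,|a|\}.$$

Both $b^Tc$ and $\eta=b^TT^{-1}(I+T)^{-1}b$ are at least $\|c\|^2$. By Lemma 3.1(b), $a$ has the sign of $\alpha$, and

$$|a|>\|c\|^2,\qquad a=\sigma-1+\eta>-1. \tag{3.7}$$

The first inequality in (3.7) will serve in place of a denominator condition. From the block forms,

$$\det(I+H)=(2+a)P,\qquad \det(I+H_+)=2Pa/\alpha,\qquad \Omega=(1+\eta)P. \tag{3.8}$$

We first show that

$$V_+\le5\sqrt\theta\,V. \tag{3.9}$$

If $\alpha<0$, Lemma 3.1(d) gives $\Omega_+\le\det(I+H)\le2P$. If $\alpha>q$, then $\Omega_+\le\det(I+H_+)\le2P$. In both cases

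$$\Omega_+\le\frac{2\Omega}{1+\eta}. \tag{3.10}$$

To compute $Z$ and $Z_+$, note that $\operatorname{adj}(I+H^{-1})g=\operatorname{adj}(I+H)Hg/\det H$, and that
$$(I+H)(u-c)=(2+a)u,\qquad (I+H_+)u=2u,\qquad (I+H_+)c=(a/\alpha)b.$$
Together with (3.1), (3.3), and (3.8), these give

$$Z=\frac{\gamma P}{\det T}\|u-c\|,\qquad Z_+=\frac{\gamma P}{\det T}\|\omega au+2c\|. \tag{3.11}$$

Thus
$$\frac{Z_+^2}{Z^2}=\frac{\omega^2a^2+4\|c\|^2}{1+\|c\|^2}.$$
If $|a|\le1$, this is at most $5\theta$ by (3.7). If $a>1$, then $|\omega a|\le|t-1|+\eta\le2(1+\eta)$, so $Z_+\le2(1+\eta)Z$. In either case (3.10) yields (3.9).

Next we bound a product of the numbers $\theta_j$. Let $\Phi(\tau)=\sqrt D/\det(I+H)$. This function increases with $\tau$. It is the product of $\sqrt{(h-1)^2+\tau^2}/(1+h)$ over the eigenvalues $h>0$ of $H$, so

$$(\tau/3)^n\le\Phi(\tau)\le2^{n/2}. \tag{3.12}$$

With $W=H-I$, equation (3.2) reads $W_+=W-Wuu^TW/\alpha$, where $\alpha=u^TWu$. Therefore

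$$\frac{\det(W_++i\tau I)}{\det(W+i\tau I)}=1-\frac{u^TW^2(W+i\tau I)^{-1}u}{\alpha}=\frac{i\tau}{\alpha}\,u^TW(W+i\tau I)^{-1}u .$$

The modulus of this ratio is $\sqrt{D_+/D}$, and it is at most $\tau/|\alpha|$. By (3.8),
$$\frac{\Phi_+(\tau)}{\Phi(\tau)}\le\frac{\tau(2+a)}{2|a|}\le\frac{3\tau}{2\theta}.$$
Lemma 3.2 now gives

$$\theta_j\Phi_{j+1}(\tau)\le C\tau\,\Phi_j(\tau)\qquad(\varepsilon_j\le\tau\le1). \tag{3.13}$$

Let $l=k+p$ and $\tau_j=\max\{\varepsilon_j,\varepsilon_{l-n}\}$. Since $\tau_{j+1}\le\tau_j$, (3.13) implies $\theta_j\Phi_{j+1}(\tau_{j+1})\le C\tau_j\Phi_j(\tau_j)$. Multiplying these inequalities and using (3.12), we obtain

$$\prod_{j=k}^{l-1}\theta_j\le C^p\varepsilon_{l-n}^{-n}\prod_{j=k}^{l-1}\tau_j=C^p\prod_{j=k}^{l-n-1}\varepsilon_j .$$

By (3.9) and Lemma 3.2, $V_{j+1}\le C\sqrt{\theta_j}\,V_j$, and (3.6) follows. For the last assertion, take $k=0$ in (3.6) and use $\varepsilon_p\le CV_p$ and $\varepsilon_j\to0$. □

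To turn (3.6) into a q-rate, we must show that $V_k\le C\varepsilon_k$. The next lemma provides a form of bounded deterioration that holds whatever the size of the denominator. Its second part gives a strict improvement unless $\beta$ is small.

**Lemma 3.4** *For $0<\tau\le1$ we have $Y_+\le J\le Y$. If $\beta\ne0$, then also*
$$J_+\le\tau^2\beta^{-4}(\omega^2\alpha^2+\beta^2)\,Y. \tag{3.14}$$

**Proof.** The inequality $u^TQ^{-1}u\ge1/(u^TQu)$ and (3.4) give $J\le Y$.

By (3.2), $u$ is an eigenvector of $Q_+^{-1}$ for its largest eigenvalue $\tau^{-2}$. Since $|\omega|\le1$, the Rayleigh quotient of $Q_+^{-1}$ at $\omega\alpha u+b$ is at most its value at $v=\alpha u+b$. Also $H_+\xi=H\xi$ for $\xi\perp v$. Hence (3.3) and (3.4) give

$$Y_+\le\det(Q_+|v^\perp)=\det(Q|v^\perp)=D\,\frac{v^TQ^{-1}v}{\|v\|^2}.$$

Since
$$v^TQ^{-1}v=1-\tau^2u^TQ^{-1}u\le1-\frac{\tau^2}{u^TQu}=\frac{\|v\|^2}{u^TQu},$$
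we conclude that $Y_+\le J$.

For (3.14), let $w=b/\beta$ and $S=\{u,w\}^\perp$. As $S\subset v^\perp$, the determinants $\det(Q|S)$ and $\det(Q_+|S)$ have a common value $Y'$. For $\xi\in S$ we have $u^T(H-I)(w+\xi)=\beta$. The Schur complement formula therefore gives

$$Y=Y'\min_{\xi\in S}(w+\xi)^TQ(w+\xi)\ge\beta^2Y'.$$

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks, so $D_+\le\tau^2(w^TQ_+w)Y'$. Finally $u^TQ_+w=0$, so by (3.3),

$$u_+^TQ_+u_+\ge\frac{\beta^2}{\omega^2\alpha^2+\beta^2}\,w^TQ_+w .$$

These three inequalities prove (3.14). □

**Lemma 3.5** *The sequences $\|T_k\|$, $\beta_k$, $q_k$, and $\Omega_k$ are bounded. The number $N(\delta)$ of indices with $\beta_k\ge\delta$ satisfies*
$$N(\delta)=o(\ln(1/\delta))\qquad\text{as }\delta\to0. \tag{3.15}$$
*In particular, $\beta_k\to0$.*

**Proof.** Lemmas 3.2 and 3.4 give, for $\varepsilon_k\le\tau\le1$,

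$$Y_{k+1}\le\exp(C\varepsilon_k/\tau)J_k\le\exp(C\varepsilon_k/\tau)Y_k. \tag{3.16}$$

By Lemma 3.3, $\sum\varepsilon_k<\infty$. So $Y_k$ is bounded for $\tau=1$, and therefore uniformly for $\tau\le1$. For $\tau=1$, every eigenvalue of the compression defining $Y_k$ is at least 1, and so is at most $Y_k$. It follows that

$$\|(H_k-I)\xi\|\le C\|\xi\|\qquad(\xi\perp u_k). \tag{3.17}$$

This bounds $T_k$ and $\beta_k$. If $\alpha>q$, then $H_+^\circ\preceq H_+\preceq\operatorname{diag}(1,T)$. If $\alpha<0$, then $H_+^\circ\preceq H$, and the remaining entry $1+\alpha$ of $H$ lies in $(0,1)$. Thus, by Lemma 3.2, $H_k^\circ$ is bounded, and so are $q_k$ and $\Omega_k$. Hence also $|\omega\alpha|\le|t-1|+q\le C$.

We next claim that $J_{k+1}\le CJ_+$ when $\varepsilon_k\le\tau\le1$. Since $u_{k+1}=Lu_+/\|Lu_+\|$, we can write $L^{-T}u_+=\kappa u_{k+1}+\xi$ with $|\kappa|\le C$, $\xi\perp u_{k+1}$, and $\|\xi\|\le C\varepsilon_k$. By (3.17),
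$$\xi^TQ_{k+1}\xi\le C\tau^2\le Cu_{k+1}^TQ_{k+1}u_{k+1}.$$
So (3.5) gives $u_+^TQ_+u_+\le Cu_{k+1}^TQ_{k+1}u_{k+1}$. Since $D_{k+1}\le CD_+$, the claim follows. Combining it with (3.14), and with (3.16) at iteration $k+1$, we obtain

$$Y_{k+2}\le C\tau^2\beta_k^{-4}Y_k\qquad(\varepsilon_k\le\tau\le1,\ \beta_k\ne0). \tag{3.18}$$

Now let $\delta$ be small and fix $\tau=\delta^3$. Let $k(\delta)$ be the first index with $\sum_{j\ge k(\delta)}\varepsilon_j\le\tau$. Since $\varepsilon_k^{1/k}\to0$, we have $k(\delta)=o(\ln(1/\delta))$.

Suppose there are $m$ indices $k\ge k(\delta)$, no two consecutive, with $\beta_k\ge\delta$. At each of them (3.18) gives $Y_{k+2}\le C\delta^2Y_k\le\delta Y_k$. By (3.16), all other steps from $k(\delta)$ on increase $Y$ by a total factor of at most $C$. Since $Y\ge\tau^{2(n-1)}$ always, we get $\delta^{6n-6}\le C\delta^m$. For small $\delta$ this forces $m\le6n-6$. Therefore $N(\delta)\le k(\delta)+12n$, which proves (3.15). □

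One more bound is needed, to keep $T_k$ away from singularity.

**Lemma 3.6** *The sequence $\|T_k^{-1}\|$ is bounded. Consequently $q_k\to0$ and $V_k\asymp\varepsilon_k$.*

**Proof.** Let $\Lambda=\max\{2,\|T^{-1}\|\}$. We show that $\Lambda_+\le(1+2q)\Lambda$ in each of three cases.

If $\alpha<0$, then $H_+\succeq\operatorname{diag}(1,T)$, so $\Lambda_+\le\Lambda$.

If $\lambda<1$, then $\alpha-q>0.9$. Since $bb^T\preceq qT$, we have $H_+\succeq(1-q/\alpha)\operatorname{diag}(1,T)$. Here $(1-q/\alpha)^{-1}=1+q/(\alpha-q)\le1+2q$.

If $\lambda=1$ and $\alpha>q$, then $\sigma>1$. For $x=\kappa u+z$ with $z\perp u$,

$$x^TH^{-1}x=z^TT^{-1}z+\frac{(\kappa-b^TT^{-1}z)^2}{\sigma}\le2\kappa^2+(1+2q)z^TT^{-1}z .$$

So $\|H^{-1}\|\le(1+2q)\Lambda$, and $T_+$ is a compression of $H$ by Lemma 3.1(d).

With Lemma 3.2, the three cases give $\Lambda_{k+1}\le\exp(C\varepsilon_k+2q_k)\Lambda_k$. Suppose $\Lambda_k$ is unbounded. For large $K$, let $m$ be the first index with $\Lambda_m>K$. For $k<m$ we have both $q_k\le C$ and $q_k\le K\beta_k^2$. By (3.15),

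$$\ln K\le C+C\sum_k\min\{1,K\beta_k^2\}=C+C\int_0^1N\big(\sqrt{x/K}\big)\,dx=o(\ln K)$$

as $K\to\infty$, a contradiction.

Thus $\Lambda_k$ is bounded, and $q_k\le\Lambda_k\beta_k^2\to0$. Equation (3.11) and Lemma 3.5 now give $V\le C\gamma\le C\|g\|$. We already know that $V\ge\|g\|$. □

These lemmas yield the main result.

**Theorem 3.1** *Consider Algorithm 2.1 with $n\ge2$, and let Assumptions 3.1–3.3 hold. Then*
$$\lim_{k\to\infty}\frac{e_{k+2}}{e_k}=0. \tag{3.19}$$
*Moreover, there are $C$ and $K_1$ such that for all $k\ge K_1$ and all $p\ge n+1$,*
$$e_{k+p}\le C^p\,e_k\,(e_ke_{k+1}\cdots e_{k+p-n-1})^{1/2}. \tag{3.20}$$

**Proof.** Inequality (3.20) follows from (3.6), because $V_k\asymp\varepsilon_k\asymp e_k$.

By (3.3) and Lemma 3.6,
$$e_{k+1}\le C(|1-t_k|+\beta_k)e_k .$$
Since $\beta_k\to0$ and $|1-t_k|\le2$, the limit (3.19) can fail only if, for some $\delta>0$, both $|1-t_k|\ge\delta$ and $|1-t_{k+1}|\ge\delta$ along an infinite subsequence.

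On such a subsequence, $\omega\alpha=t-1+\omega q$ and $q\to0$, so eventually $|\alpha|\ge|\omega\alpha|\ge\delta/2$. Then $H_+$ is bounded by (3.2), and the angle between the lines spanned by $u_+$ and $u$ tends to zero by (3.3). As $H_+u=u$, it follows that $u_+^TH_+u_+\to1$. Because $H_+$ is bounded and $L\to I$, we get $\alpha_{k+1}\to0$. Lemma 3.1(a) then gives
$$|1-t_{k+1}|\le|\alpha_{k+1}-q_{k+1}|\to0,$$
a contradiction. □

To read off orders of convergence, define

$$\nu_0=\cdots=\nu_n=1,\qquad \nu_p=\nu_{p-1}+\tfrac12\nu_{p-n-1}\quad(p>n),$$

and let $\rho_n>1$ be the root of $\rho^n(\rho-1)=\tfrac12$.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, $e_{k+p}=O(e_k^{\nu_p})$ for each $p$. In particular,*
$$e_{k+n+1}=O(e_k^{3/2}),\qquad e_{k+n+2}=O(e_k^2).$$
*The r-order of convergence is at least $\rho_n$.*

**Proof.** Inequality (3.20) also holds for the decreasing sequence $\varepsilon_k$, with some constant $C$. Put $\hat\varepsilon_k=C^{2(n+1)}\varepsilon_k$. Since $p\le(n+1)(p-n)$ for $p>n$,

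$$\hat\varepsilon_{k+p}\le\hat\varepsilon_k\prod_{j=0}^{p-n-1}\hat\varepsilon_{k+j}^{1/2}.$$

For $p\le n$ this holds with an empty product. As $\nu_p=1+\frac12\sum_{j=0}^{p-n-1}\nu_j$, induction on $p$ gives $\hat\varepsilon_{k+p}\le\hat\varepsilon_k^{\nu_p}$. A second induction gives $\nu_p\ge\rho_n^{p-n}$. Fixing $k$ with $\hat\varepsilon_k<1$ proves the claim about the r-order. □

For $p>n\ge2$ we have $\nu_p\ge1+(p-n)/2\ge p/n$. Thus Corollary 3.1 contains Theorem 2.1, and its exponents grow exponentially in $p$ instead of linearly. The best r-order that follows from Theorem 2.1 is $1+O(1/n)$. Substituting $\rho=1+c(\ln n)/n$ in the equation for $\rho_n$, with $c<1$ and with $c>1$, shows that $\rho_n=1+(1+o(1))(\ln n)/n$.

For comparison, Griewank, Schlenkrich, and Walther [2006] obtain as r-order the root of $\rho^n(\rho-1)=1$, for a two-sided update that uses adjoint derivative information. That root has the same asymptotic form.

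## 4. Sharpness of the Rates for the SR1 Update

We now show that the three q-rates of Section 3 are attained in every dimension, even with bounded, uniformly positive definite matrices. We first prescribe the gradients, in repeated cycles, and then fit a function to them by disjoint local corrections of a quadratic. Xu and Hu [2026] use this plan for the BFGS method with exact line searches; see also the related example of Liu, Li, and Wen [2026]. The cycles below are specific to the SR1.

In this section $g$ denotes an unscaled gradient. A *state* is a pair $(B,g)$ with $I\preceq B\preceq3I$ and $g\ne0$, and its step is $s=-B^{-1}g$. A *move* chooses $g_+$ with $s^Tg_+\ne0$ and sets

$$B_+=B+\frac{g_+g_+^T}{s^Tg_+}.$$

This is (1.2) for a unit step. The move is *admissible* if it leads to a state and

$$\|g_+-g-s\|\le\|g\|^2. \tag{4.1}$$

**Lemma 4.1** *Let $(B_k,g_k)$ be an infinite sequence of states joined by admissible moves, with $\|g_0\|$ below a threshold depending only on $n$. Then there is a function $f$, with Lipschitz continuous Hessian and $0.9I\preceq\nabla^2f\preceq1.1I$, on which Algorithm 2.1 generates these matrices and gradients using unit steps. The iterates converge to the minimizer, and $e_k/\|g_k\|\to1$.*

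**Proof.** Take $\|g_0\|\le0.01$. Since $\|g+s\|\le\frac23\|g\|$, (4.1) gives $\|g_{k+1}\|\le0.7\|g_k\|$. Define $x_k=-\sum_{j\ge k}s_j$ and $\zeta_k=g_k-x_k$. Then

$$\|\zeta_k\|=\Big\|\sum_{j\ge k}(g_{j+1}-g_j-s_j)\Big\|\le2\|g_k\|^2 .$$

Hence $\|x_k\|/\|g_k\|\to1$ and $0<\|x_{k+1}\|\le\frac34\|x_k\|$. The closed balls with centers $x_k$ and radii $\|x_k\|/10$ are therefore disjoint. Choose a smooth function $\chi$ supported in the unit ball with $\chi(0)=1$, and put

$$f(x)=\tfrac12\|x\|^2+\sum_k\chi\!\left(\frac{10(x-x_k)}{\|x_k\|}\right)\zeta_k^T(x-x_k).$$

For $j\le3$, the derivatives of order $j$ of the $k$th term are $O(\|x_k\|^{3-j})$, with constants depending only on $\chi$. So the series converges in $C^2$, and the third derivatives of $f$ are bounded on $R^n\setminus\{0\}$. Thus $\nabla^2f$ is Lipschitz continuous, and $\|\nabla^2f-I\|\le0.1$ if $\|g_0\|$ is small. Also $\nabla f(0)=0$ and $\nabla f(x_k)=g_k$. Finally, $B_k\succeq I$ gives
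$$f(x_k+s_k)-f(x_k)\le g_k^Ts_k+0.55\|s_k\|^2\le0.45\,g_k^Ts_k,$$
so each unit step is accepted. □

Most of our moves imitate a quadratic with Hessian $A$. An *$A$-move* takes $g_+=g+As$. It satisfies (4.1) whenever $\|A-I\|\le\|g\|$. The next lemma is a form of the classical termination property of the SR1 (Fiacco and McCormick [1968]).

**Lemma 4.2** *Let $0\prec A\prec B_0$ and $M=B_0^{-1}A$. Put $\mathcal K_j=\operatorname{span}\{s_0,Ms_0,\dots,M^{j-1}s_0\}$, and suppose that $\dim\mathcal K_m=m$. Then $m$ successive $A$-moves are defined. For $j\le m$ we have $g_j\ne0$, $A\preceq B_j\preceq B_0$, and*

$$\ker(B_j-A)=\mathcal K_j,\qquad s_j-(-1)^j\frac{\det B_0}{\det B_j}M^js_0\in\mathcal K_j. \tag{4.2}$$

*In particular, $B_n=A$ if $m=n$.*

**Proof.** The claims hold for $j=0$. Suppose they hold up to some $j<m$, and let $E=B_j-A\succeq0$. By (4.2), $s_j\notin\ker E$. Hence $g_{j+1}=-Es_j\ne0$, and
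$$B_{j+1}-A=E-\frac{Es_js_j^TE}{s_j^TEs_j}.$$
This matrix lies between $0$ and $E$, and its kernel is $\ker E+\operatorname{span}\{s_j\}=\mathcal K_{j+1}$. The Sherman–Morrison formula gives

$$s_{j+1}=\frac{\det B_j}{\det B_{j+1}}\,(s_j-B_j^{-1}As_j).$$

It also shows that the range of $B_j^{-1}-B_0^{-1}$ lies in $\operatorname{span}\{s_1,\dots,s_j\}\subset\mathcal K_{j+1}$. This proves (4.2) for $j+1$. □

The matrices and gradients in Lemma 4.2 depend continuously on $(A,B_0,g_0)$. Scaling $g_0$ scales all the gradients and leaves the matrices unchanged.

Let $\Delta=\operatorname{diag}(1/n,2/n,\dots,1)$. Call a state *ready* if $\|g\|\le0.01$ and $B=I+\delta\Delta$ with $0<\delta\le\|g\|/2$. In a ready state $\|g+s\|\le\|g\|^2/2$, so every $g_+$ with $\|g_+\|\le\|g\|^2/2$ satisfies (4.1).

In the next lemma, states are numbered from the one reached by the first move. Implied constants may depend on the starting state, but not on $h$.

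**Lemma 4.3** *From any ready state, and for every sufficiently small $h>0$, there are finite sequences of admissible moves, each ending in a ready state, of the following two kinds.*

*(a) $\|g_j\|\asymp h$ for $0\le j\le n$, $\|g_{n+1}\|\asymp h^2$, and $\|g_{n+2}\|/\|g_{n+1}\|\to\frac12$ as $h\to0$.*

*(b) $\|g_0\|\asymp h$ and $\|g_{n+1}\|\asymp h^{3/2}$.*

**Proof.** Let $\bar B$ and $\bar s$ be the matrix and step of the starting state.

(a) Choose $w$ with no zero coordinate and $\bar s^Tw\ne0$. Move to $g_0=hw$, so that $B_0=\bar B+O(h)$. Then make $n$ $A$-moves with $A=I+h^3\Delta$.

The diagonal matrix $\bar B$ has distinct eigenvalues, so Lemma 4.2 applies with $m=n$ to the limiting data $(I,\bar B,w)$. By continuity it also applies for small $h$. It gives $\|g_j\|\asymp h$ for $j\le n$, and $B_n=A$. These moves are therefore admissible, and state $n$ is ready.

Put $\eta=\|g_n\|^2/2$. Since $\eta<\|s_n\|$ and $n\ge2$, there is a unit vector $z$ with $s_n^Tz=\eta$. Move to $g_{n+1}=\eta z$, which gives $B_{n+1}=A+zz^T$. One more $A$-move gives

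$$g_{n+2}=(z^TB_{n+1}^{-1}z)\,g_{n+1}=\big(\tfrac12+o(1)\big)g_{n+1},\qquad B_{n+2}=A .$$

Both moves are admissible, and the final state is ready, because $h^3=o(\|g_{n+2}\|)$.

(b) Choose a coordinate vector $z_0$ not parallel to $\bar s$, and let $U=z_0^\perp$. Choose $w\in U$ with its other $n-1$ coordinates nonzero and $\bar s^Tw\ne0$.

As a reference, make $n-1$ $I$-moves from $(\bar B,w)$, and mark the results with a star. By Lemma 4.2, the steps $s_0^*,\dots,s_{n-2}^*$ form a basis of $U$, the step $s_{n-1}^*$ is a nonzero vector of $U$, and $B_{n-1}^*=I+\kappa^*z_0z_0^T$ with $\kappa^*>0$. Fix a positive definite $F$ with $\|F\|<\min_{j<n}\|g_j^*\|$, whose compression to $U$ has distinct eigenvalues and no eigenvector orthogonal to $s_{n-1}^*$.

Now move from the starting state to $g_0=h(w+\sqrt h\,z_0)$, so that again $B_0=\bar B+O(h)$. Then make $n-1$ $(I+hF)$-moves. For small $h$ these are admissible, by continuity and the choice of $F$. They give

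$$E:=B_{n-1}-I=hF+\kappa zz^T,$$

where $z$ is a unit vector orthogonal to $s_0,\dots,s_{n-2}$. As $h\to0$, we have $z\to z_0$ (with a suitable sign), $\kappa\to\kappa^*$, and $s_j/h\to s_j^*$ for $j<n$. Write $\hat s=s_{n-1}/h$.

In Lemma 4.2 we now have $M=\bar B^{-1}+O(h)$ and $s_0/h=-\bar B^{-1}(w+\sqrt h\,z_0)+O(h)$. The Vandermonde formula gives
$$h^{-n}\det[s_0,Ms_0,\dots,M^{n-1}s_0]=c_0\sqrt h+O(h),\qquad c_0\ne0 .$$
By (4.2), $h^{-n}|\det[s_0,\dots,s_{n-1}]|\asymp\sqrt h$. The vectors $s_0/h,\dots,s_{n-2}/h$ tend to a basis of $U$, so

$$|z^T\hat s|\asymp\sqrt h. \tag{4.3}$$

We check next that $n$ $I$-moves can be made from state $n-1$. The matrix $E$ is positive definite. It has a simple eigenvalue $\kappa+O(h)$ with unit eigenvector $z'=z+O(h)$, and $\hat s^Tz'\ne0$ by (4.3). On the orthogonal complement of $z'$, the compression of $E/h$ equals that of $F$ up to $O(h)$, and so it tends to the compression of $F$ to $U$. By the choice of $F$, for small $h$ all eigenvalues of $E$ are distinct and no eigenvector is orthogonal to $\hat s$. Hence Lemma 4.2 applies with $A=I$ and $m=n$.

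For the first of these moves, (4.3) gives $\hat s^TE\hat s\asymp h$ and

$$g_n=-hE\hat s=-h\big[\kappa(z^T\hat s)z+O(h)\big],$$

$$B_n-I=E-\frac{E\hat s\hat s^TE}{\hat s^TE\hat s}=\kappa'zz^T+O(\sqrt h),\qquad \kappa'=\kappa\,\frac{h\,\hat s^TF\hat s}{\hat s^TE\hat s}\asymp1 .$$

Thus $\|g_n\|\asymp h^{3/2}$, and the direction of $g_n$ is $\pm z+O(\sqrt h)$. It follows that $g_{n+1}=(I-B_n^{-1})g_n$ also has norm $\asymp h^{3/2}$.

Finally, fix $h$ and replace these $n$ $I$-moves by $(I+\delta\Delta)$-moves. For sufficiently small $\delta>0$, Lemma 4.2 still applies, each gradient norm changes by a factor between $\frac12$ and 2, and all these norms exceed $2\delta$. The moves are then admissible and end with the matrix $I+\delta\Delta$, in a ready state. □

**Theorem 4.1** *For every $n\ge2$ there are a strongly convex function with Lipschitz continuous Hessian and a run of Algorithm 2.1 on it that satisfies Assumptions 3.1–3.3, has $\lambda_k=1$ and $I\preceq B_k\preceq3I$ for all $k$, and has*

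$$\limsup_{k\to\infty}\frac{e_{k+1}}{e_k}\ge\frac12,\qquad \liminf_{k\to\infty}\frac{\ln e_{k+p}}{\ln e_k}=\begin{cases}1,&1\le p\le n,\\ 3/2,&p=n+1,\\ 2,&p=n+2.\end{cases}$$

**Proof.** Start from a ready state whose gradient is small enough for Lemma 4.1, and alternate the two cycles of Lemma 4.3. In the $i$th cycle, choose $h$ so small that
$$\frac{\ln\|g_p\|}{\ln\|g_0\|}\le\nu_p+\frac1i .$$
We require this for $p\le n$ and $p=n+2$ in a cycle of kind (a), and for $p=n+1$ in a cycle of kind (b). In kind (a) we also require $\|g_{n+2}\|/\|g_{n+1}\|\ge\frac12-\frac1i$.

Lemma 4.1 supplies the function. Since $e_k/\|g_k\|\to1$, we obtain the first assertion and upper bounds for the lower limits. Corollary 3.1 gives the matching lower bounds. □

Thus the assumptions of Theorem 3.1 imply neither one-step q-superlinear nor $(n+1)$-step q-quadratic convergence.

In each cycle of kind (a), the cosine of the angle between $s_n$ and $y_n-B_ns_n=g_{n+1}$ is at most $\frac32\|g_n\|$. The run therefore violates (1.3) for every $r>0$. It is covered by Theorem 3.1 but not by Theorem 2.1, and it says nothing about the best rate when (1.3) holds.

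## 5. Conclusions and Future Research

We have considered runs of the line search SR1 method that converge to a minimizer with a positive definite, locally Lipschitz continuous Hessian. If eventually all updates are performed and the matrices are positive definite, then no bound on the matrices and no lower bound on the denominators is needed. Convergence is 2-step q-superlinear, of $(n+1)$-step q-order $3/2$, and $(n+2)$-step q-quadratic. Under these assumptions each of the three rates is the best possible for every $n\ge2$.

Several questions remain. We have shown that the exponents $\nu_p$ are exact only for $p\le n+2$, and we do not claim that $\rho_n$ is the exact worst-case r-order. Our constants depend on the run, so the results are asymptotic. Positive definiteness is assumed rather than proved, and runs that skip infinitely many updates are not covered. It would be of interest to know whether a trust region SR1 method has similar rates when positive definiteness, boundedness, and the denominator condition are all omitted.
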